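# OPTIMAL INTERIOR MARGINS FOR γ-SUBDIFFERENTIALS OF SYMMETRICALLY γ-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** N. N. Hai proved that, in finite dimension, a symmetrically γ-convex function has a nonempty γ-subdifferential at the center of every ball of radius greater than 2γ contained in its domain. We determine the least margin that can replace 2γ for all norms of a given dimension. It is γ in dimension two and 2γ in every finite dimension at least three. We also introduce a geometric constant $b(X)\in[1,2]$ of a normed space $X$. For each polyhedral space of finite dimension at least three, the least margin is $b(X)\gamma$. In every normed space, for functions bounded above on the ball, $b(X)\gamma$ is the exact threshold for the Clarke generalized gradient to lie in the γ-subdifferential. Finally, in dimension $n$, the points of the γ-interior with empty γ-subdifferential are covered by countably many Lipschitz hypersurfaces. For $n\ge3$ and suitable norms they can fill an open piece of a hyperplane.

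*Mathematics Subject Classification.* 26B25, 46B20, 49J52, 52A21.

*Key words and phrases.* Rough convexity, symmetrically γ-convex function, γ-subdifferential, generalized gradient, Birkhoff orthogonality.

## 1. Introduction

A convex function on a finite dimensional space has a subgradient at each interior point of its domain. Roughly convex functions satisfy convexity inequalities only on segments of length at least a given number γ. For them one expects to need some distance from the boundary before a substitute for the subgradient exists. How large this margin has to be is the subject of the paper.

H. X. Phu [8, 9] introduced γ-convex functions and the γ-subdifferential $\partial_\gamma f$ as tools of global optimization. N. N. Hai and Phu [6, 7] studied the subclass of symmetrically γ-convex functions $f:D\to\mathbb R$. In finite dimension these are locally Lipschitzian on $\operatorname{int}_\gamma D$, where $\operatorname{int}_rD$ is the set of centers of balls in $D$ with radius greater than $r$. Hai [5, Corollaries 3.1 and 3.5] deduced that $\partial_\gamma f$ is nonempty almost everywhere on $\operatorname{int}_\gamma D$ and everywhere on $\operatorname{int}_{2\gamma}D$. In an arbitrary normed space he showed that $\partial_\gamma f(x_0)$ contains the Clarke generalized gradient $\partial f(x_0)$ if $f$ is bounded above on a ball about $x_0$ of radius greater than $2\gamma$ [5, Corollary 3.4]. The factor 2 enters because his proof uses the continuity of $f$ at all points at distance γ from $x_0$. We know of no published improvement of this factor and no published example showing that it is needed.

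We prove that the answer depends on the dimension. In every normed plane $2\gamma$ can be replaced by γ, and for the hexagonal norm by nothing smaller. In each dimension $n\ge3$, no number below $2\gamma$ works for all norms (Corollary 4.2). For an individual space $X$ the relevant quantity is a constant $b(X)$ related to Birkhoff orthogonality. It gives the exact margin for the inclusion $\partial f\subset\partial_\gamma f$ in every normed space (Corollary 4.1). For instance, this margin is $\sqrt2\,\gamma$ in pre-Hilbert spaces of dimension at least two. The same constant gives the exact margin for nonemptiness in polyhedral spaces of finite dimension at least three. We also show that the null set in Hai's almost everywhere result has Hausdorff dimension at most $n-1$, a bound which is attained when $n\ge 3$.

Section 2 contains preliminaries. The positive results are in Section 3, and the examples that match them are in Section 4.

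## 2. Definitions and auxiliary properties

Throughout, $X\ne\{0\}$ is a real normed space with unit sphere $S$, and $D\subset X$ is convex. We write $\mathcal U_r(x)$ for the closed ball with center $x$ and radius $r$, and put
$$B_r=\mathcal U_r(0),\qquad \operatorname{int}_rD=\{x:\ \mathcal U_{r'}(x)\subset D\text{ for some }r'>r\}.$$
A *norming functional* of $y\in S$ is a $\nu\in X^*$ with $\|\nu\|=\nu(y)=1$.

**Definition 2.1.** [6] A function $f:D\to\mathbb R$ is *symmetrically γ-convex* if, on each segment in $D$ of length at least γ, Jensen's inequality holds at the points whose distance from an endpoint is γ.

By [5, Proposition 2.5], the γ-subdifferential of such a function is
$$\partial_\gamma f(x)=\{\xi\in X^*:\ \langle\xi,v\rangle\le f(x+v)-f(x)\text{ whenever }\|v\|=\gamma,\ x+v\in D\}.\tag{2.1}$$
If $f$ is $K$-Lipschitzian near $x$, its generalized directional derivative
$$f^\circ(x;y)=\limsup_{x'\to x,\ h\downarrow0}\frac{f(x')-f(x'-hy)}h$$
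is $K$-Lipschitzian in $y$ and is the support function of the nonempty set $\partial f(x)$, see [2, Section 2.1].

Passing to the function $x\mapsto f(x_0+\gamma x)$, we assume in all proofs that $\gamma=1$ and that the point under consideration is $0$. Symmetric 1-convexity then says that
$$f(x')\ge(1+h)f(x)-hf(z),\qquad x'=x+h(x-z),\tag{2.2}$$
whenever $h>0$, $x,z,x'\in D$ and $\|x-z\|=1$. This property is preserved by adding an affine function.

The next two lemmas belong to the basic theory developed in [6, 7]. We claim no novelty for them and give proofs for completeness.

**Lemma 2.1.** *If $f$ is symmetrically 1-convex, then (2.2) holds also when $\|x-z\|\ge1$. That is, Jensen's inequality holds at each point of a segment whose distance from some endpoint is at least 1.*

*Proof.* We may assume that $f(z)=f(x')=0$. The points of $[z,x']$ at integer distance from $x$ form a finite set with at least two elements. Let $p$ maximize $f$ on this set, and let $p'$ be an element at distance 1 from $p$. One of the endpoints $z,x'$ equals $p+k(p-p')$ for some $k\ge0$. Hence
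$$0\ge(1+k)f(p)-kf(p')\ge f(p)\ge f(x).\qquad\square$$

**Lemma 2.2.** *Let $R>1$ and let $f$ be symmetrically 1-convex on $B_R$.*

(a) *If $f$ is bounded above, then it is Lipschitzian on $B_{R-1}$.*

(b) *If $\dim X<\infty$, then $f$ is bounded above on $B_{R'}$ for each $R'<R$.*

*Proof.* (a) Let $f\le M$. For distinct $x\in B_{R-1}$ and $x'\in B_R$, use (2.2) with $z=x+(x-x')/\|x-x'\|$ to get
$$f(x)-f(x')\le(M-f(x))\|x-x'\|.$$
The case $x=0$ shows that $f$ is bounded below, and the assertion follows.

(b) Let $n=\dim X$ and $\|p\|<R$. By compactness it suffices to bound $f$ above near $p$. Choose $v$ with $\|v\|<R$ and $\|p-v\|>1$. Take a simplex in $B_R$ that contains $p$ in its interior, with vertices $v_1,\dots,v_n$ close to $v$ and $v_0=p+\eta(p-v)$, where $\eta>0$ is small. For $x=\sum\alpha_iv_i$ near $p$, the barycentric coordinate $\alpha_0$ is close to 1. So the points
$$x_j=\sum_{i\le j}\alpha_iv_i\Big/\sum_{i\le j}\alpha_i,\qquad 0\le j\le n,$$
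are close to $p$. For $j\ge1$ we have $x_j\in[x_{j-1},v_j]$ and $\|x_j-v_j\|>1$. Applying Lemma 2.1 $n$ times gives $f(x)\le\max_if(v_i)$. □

**Definition 2.2.** For $y\in S$ let
$$\beta(y)=\sup_{\theta>0}\ \inf\{\|y+u\|:\ u\in S,\ \|y+\theta u\|>1\},$$
and put $b(X)=\sup_{y\in S}\beta(y)$.

By convexity of the norm, the infimum does not decrease as θ decreases. We have $1\le\beta(y)=\beta(-y)\le2$. The next lemma says that a unit step from a point near $y$ which ends in $B_R$, where $R<\beta(y)$, must initially decrease the norm at a definite rate.

**Lemma 2.3.** *Let $y\in S$ and $0\le R<\beta(y)$. There are $c,\rho,\theta>0$ such that, if $\|x-y\|\le\rho$, $s\in S$ and $\|x+s\|\le R$, then*
$$\|x+\theta s\|\le\|x\|-c\theta\qquad\text{and}\qquad\|x-hs\|\ge\|x\|+ch\quad(h\ge0).$$

*Proof.* Choose $\theta_0>0$ and $\varepsilon\in(0,1)$ such that $\|y+\theta_0u\|\le1$ for all $u\in S$ with $\|y+u\|\le R+3\varepsilon$. Put
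$$\tau=\theta_0/2,\quad\theta=\tau/(1+\tau\varepsilon),\quad\rho=\min\{\varepsilon,\varepsilon\theta/4\},\quad c=\varepsilon/2.$$
Given $x$ and $s$, let $u=(s+\varepsilon y)/\|s+\varepsilon y\|$. Then $\|u-s\|\le2\varepsilon$, so $\|y+u\|\le R+3\varepsilon$ and $\|y+\theta_0u\|\le1$. By convexity, $\|y+\tau(s+\varepsilon y)\|\le1$. Dividing by $1+\tau\varepsilon$ gives $\|y+\theta s\|\le1-\varepsilon\theta$. Therefore
$$\|x+\theta s\|-\|x\|\le-\varepsilon\theta+2\rho\le-c\theta.$$
The second inequality follows from the first by convexity. □

The first inequality of the lemma shows that β is lower semicontinuous on $S$. With $x=y$ it also gives
$$\beta(y)\le\|y+u\|\quad\text{if }u\in S\text{ and }\|y+tu\|\ge1\text{ for all }t\ge0.\tag{2.3}$$
In particular, if $\dim X\ge2$, then $b(X)$ is at most the orthogonal James constant of Baronti and Papini [1]. That constant is the supremum of $\min\{\|y+u\|,\|y-u\|\}$ over all $y,u\in S$ with $\|y+tu\|\ge1$ for all real $t$.

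We call $y\in S$ *flat* if the norm coincides near $y$ with some $\nu\in X^*$. This ν is necessarily a norming functional of $y$.

**Proposition 2.1.** *Suppose that $\dim X\ge2$.*

(a) *$b(X)=\sqrt2$ if $X$ is a pre-Hilbert space. For $n\ge2$, $b(\ell_p^n)=2^{1/p}$ if $1<p\le2$, while $b(\ell_1^n)=b(\ell_\infty^n)=1$.*

(b) *If $\dim X<\infty$, then $b(X)<2$.*

(c) *Let $0<\varepsilon<1$, let $Z$ be a normed space, and let $X=\mathbb R\times Z$ have the norm*
$$\|(t,w)\|=\max\{|t|,\ (1-\varepsilon)|t|+\|w\|\}.$$
*Then $y=(1,0)$ is flat and $\beta(y)\ge2-\varepsilon$.*

*Proof.* (a) In a pre-Hilbert space, (2.3) with $u\perp y$ gives $\beta(y)\le\sqrt2$. Conversely, $\|y+\theta u\|>1$ implies $\|y+u\|^2>2-\theta$.

In $\ell_p^n$, take $u\in S$ in the kernel of a norming functional of $y$. Clarkson's inequality [3] gives $\|y+u\|^q+\|y-u\|^q\le2^q$, where $1/p+1/q=1$. So $\beta(y)\le2^{1/p}$ by (2.3). If $y$ is the first basis vector and $\theta<1$, then $\|y+\theta u\|>1$ forces $u_1>-\theta^{p-1}$. Hence
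$$\|y+u\|^p=(1+u_1)^p+1-|u_1|^p\ge2-o(1)\quad\text{as }\theta\downarrow0.$$

In $\ell_1^n$ and $\ell_\infty^n$, each $y\in S$ lies in a facet of diameter 2. This facet contains a segment $[y,y+u]$ with $u\in S$, and (2.3) gives $\beta(y)=1$.

(b) Suppose that $\beta(y_k)\to2$. We may assume that $y_k\to y$, that $y_k\ne y$ (by lower semicontinuity), and that norming functionals $\nu_k$ of $y_k$ converge to ν. Each $u\in S\cap\ker\nu$ is a limit of vectors $u_k\in S\cap\ker\nu_k$, so (2.3) yields $\|y+u\|=2$. Thus $\|ay+w\|=a+\|w\|$ for all $a\ge0$ and $w\in\ker\nu$. For large $k$ write $y_k=a_ky+w_k$ with $a_k>0$ and $0\ne w_k\in\ker\nu$. From $\nu_k(y_k)=a_k+\|w_k\|$ we get $\nu_k(w_k)=\|w_k\|$. So $\|\nu_k-\nu\|\ge1$, a contradiction.

(c) Near $y$ the norm equals the first coordinate. So for small θ, the unit vectors $u=(t,w)$ with $\|y+\theta u\|>1$ are those with $t>0$. Either $t=1$ or $(1-\varepsilon)t+\|w\|=1$. In both cases $\|y+u\|\ge2-\varepsilon$. □

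## 3. Sufficient margins

The proof of [5, Proposition 3.2] compares a difference quotient near $x_0$ with an increment over a step of length γ in the same direction. We use the same comparison, but tilt the step so that it ends on a set where $f$ is under control. Continuity at the far end is then not needed.

**Lemma 3.1.** *Let $f:D\to\mathbb R$ be symmetrically 1-convex and $K$-Lipschitzian near $x\in\operatorname{int}D$. Let $\Gamma\subset D$ be connected and contain points at distance less than 1 and greater than 1 from $x$. Then, for $y\in S$,*
$$f^\circ(x;y)\le\sup_{z\in\Gamma}\big[f(z)-f(x)+K\|z-x-y\|\big].$$

*Proof.* For each $x'$ close to $x$ there is $z\in\Gamma$ with $s:=z-x'\in S$. By (2.2), $f(x')-f(x'-hs)\le h(f(z)-f(x'))$ for small $h>0$. Hence
$$\frac{f(x')-f(x'-hy)}h\le f(z)-f(x')+K\|z-x'-y\|.$$
Now let $x'\to x$ and $h\downarrow0$. □

**Proposition 3.1.** *Let $f:D\to\mathbb R$ be symmetrically γ-convex, and let $\mathcal U_{R\gamma}(x_0)\subset D$ for some $R>b(X)$. If $f$ is bounded above on this ball, or if $\dim X<\infty$, then $f$ is Lipschitzian near $x_0$ and*
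$$\emptyset\ne\partial f(x_0)\subset\partial_\gamma f(x_0).$$

*Proof.* By Lemma 2.2, after decreasing $R$ slightly if necessary, $f\le M$ on $B_R$ and $f$ is $K$-Lipschitzian near $0$. Fix $y\in S$ and $\kappa\in(0,1)$ with $R-\kappa>b(X)$. If $u\in S$ and $\|y+u\|\le R-\kappa$, then the segment $[y,y+(1+\kappa)u]$ lies in $B_R$. Lemma 2.1 gives
$$f(y+tu)\le f(y)+t(M-f(y)),\qquad0\le t\le\kappa.\tag{3.1}$$
Let $0<\theta\le\kappa$. Since $\beta(y)<R-\kappa$, there is such a vector $u$ with $\|y+\theta u\|>1$. Inequality (3.1) also holds with $-y$ in place of $u$. Apply Lemma 3.1 at $0$ with
$$\Gamma=[(1-\theta)y,y]\cup[y,y+\theta u].$$
We obtain
$$f^\circ(0;y)\le f(y)-f(0)+\theta(M-f(y)+K).$$
Letting $\theta\downarrow0$ gives $f^\circ(0;y)\le f(y)-f(0)$ for all $y\in S$. By (2.1), this is the required inclusion. □

Closer to the boundary, the inclusion can fail only on a small set.

**Proposition 3.2.** *Let $2\le\dim X<\infty$ and let $f:D\to\mathbb R$ be symmetrically γ-convex. The set*
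$$E=\{x\in\operatorname{int}_\gamma D:\ \partial f(x)\not\subset\partial_\gamma f(x)\}$$
*is covered by countably many Lipschitz hypersurfaces. In particular, so is the set of all $x\in\operatorname{int}_\gamma D$ with $\partial_\gamma f(x)=\emptyset$.*

*Proof.* Suppose first that $0\in E$, and let $K$ be a Lipschitz constant of $f$ near $0$. There are $y\in S$ and a rational $q$ such that $f(y)-f(0)<q<f^\circ(0;y)$. By Lemma 2.1 on $[-y,y]$, there is $C\ge0$ such that $f\le f(y)+C\theta$ on $\Gamma=[(1-\theta)y,y]$ for $0<\theta<1$. For small θ, Lemma 3.1 gives
$$f^\circ(x';y)\le f(y)-f(0)+(C+3K)\theta\quad\text{if }\|x'\|<\theta,\ \|y-x'\|>1.\tag{3.2}$$
From a fixed countable dense subset of $S$, choose $y_0$ with $\|y_0-y\|\le1/4$ and
$$f(y)-f(0)+K\|y_0-y\|<q<f^\circ(0;y_0).$$
If $\|w-y_0\|\le1/4$ and $t>0$, then $\|y+tw\|\ge1+t/2$. Thus (3.2) applies to $x'=-tw$ for small $t$.

It follows that each point of $E$ lies in one of the countably many sets $E(y_0,q,k)$, $k\in\mathbb N$, consisting of those $x\in E$ for which
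$$f^\circ(x;y_0)>q>f^\circ(x-tw;y_0)\quad\text{whenever }0<t<1/k,\ \|w-y_0\|\le1/4.$$
The rest is the classical cone argument (cf. [4, 3.3.5]). Let $H$ be a hyperplane complementary to $\mathbb Ry_0$. Suppose that two points of $E(y_0,q,k)$ are at distance less than $3/(4k)$, and write their difference as $ty_0+p$ with $p\in H$. Then $|t|\le4\|p\|$, since otherwise one point would lie in the excluded cone of the other. Hence $E(y_0,q,k)$ is locally contained in the graph of a Lipschitzian function on $H$. □

In the plane, nonemptiness holds on all of $\operatorname{int}_\gamma D$, whatever the value of $b(X)$.

**Proposition 3.3.** *If $\dim X=2$ and $f:D\to\mathbb R$ is symmetrically γ-convex, then $\partial_\gamma f(x_0)\ne\emptyset$ for every $x_0\in\operatorname{int}_\gamma D$.*

*Proof.* By Lemma 2.2, $f$ is continuous at $0$. By (2.1), $\partial_1f(0)$ is an intersection of closed half-planes, four of which have a bounded intersection. By Helly's theorem it suffices to show that any three of them meet. By Farkas' lemma this amounts to
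$$f(0)\le\sum_{i=0}^2\lambda_if(s_i)\quad\text{if }s_i\in S,\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_is_i=0.\tag{3.3}$$
If the points with positive weights span only a line, then (3.3) is (2.2) with $x=0$ and $h=1$. Otherwise $0$ is an interior point of the triangle $T=\operatorname{conv}\{s_0,s_1,s_2\}$. Subtracting an affine function, we may assume that all $f(s_i)$ vanish. We must then prove $f(0)\le0$.

*Choice of a vertex.* Let $\nu_i$ be a norming functional of $s_i$. Since $\sum_j\lambda_j\nu_i(s_j)=0$, each row of the matrix $(\nu_i(s_j))$ has at most one positive off-diagonal entry. A row for which $\lambda_i$ is maximal has none, because $\lambda_j\nu_i(s_j)\le\lambda_k-\lambda_i$ for $\{i,j,k\}=\{0,1,2\}$. So some column has no positive off-diagonal entry. After relabeling,
$$\nu_1(s_0)\le0,\qquad\nu_2(s_0)\le0.\tag{3.4}$$
We can also arrange that $\nu_1\ne-\nu_2$. Indeed, suppose that $\nu_1=-\nu_2$. One of $\nu_0(s_1),\nu_0(s_2)$ is negative, say the first. Then $\nu_0$ and $\nu_2$ are both negative at $s_1$, and it suffices to interchange the indices 0 and 1. Consequently the open cone
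$$C=\{x:\ \nu_1(x)<0,\ \nu_2(x)<0\}$$
is nonempty.

*Moving to the vertex.* Let $\alpha(x)$ be the barycentric coordinate of $x$ corresponding to $s_0$. For $x\in C$ and $i=1,2$ we have $\|s_i-x\|\ge\nu_i(s_i-x)>1$. If $x\in C\cap T$ and $x'=x+h(x-s_i)\in T$ with $h>0$, then Lemma 2.1 gives $f(x')\ge(1+h)f(x)$, while $\alpha(x')=(1+h)\alpha(x)$. So $f/\alpha$ does not decrease when a point of $C\cap\operatorname{int}T$ is moved within $T$ directly away from $s_1$ or $s_2$.

Take $p\in C\cap\operatorname{int}T$ close to $0$, with barycentric coordinates $p_0,p_1,p_2$, and put
$$x(a_1,a_2)=\frac{p_0s_0+a_1p_1s_1+a_2p_2s_2}{p_0+a_1p_1+a_2p_2},\qquad0<a_1,a_2\le1.$$
Decreasing $a_i$ moves this point directly away from $s_i$. The points $x(a,a)$ lie in $[p,s_0]\setminus\{s_0\}$, which is contained in $C$ by (3.4). Since $C$ is open, a sufficiently fine staircase from $(1,1)$ to $(\tau,\tau)$ is mapped into $C$. Therefore
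$$\frac{f(p)}{\alpha(p)}\le\frac{f(x(\tau,\tau))}{\alpha(x(\tau,\tau))},\qquad0<\tau<1.$$
As $\tau\downarrow0$, the point $x(\tau,\tau)$ tends to $s_0$ along $[s_0,2p-s_0]$. For $p$ close to $0$, this segment lies in $D$ and has length greater than 1. Lemma 2.1 yields $\limsup_{\tau\downarrow0}f(x(\tau,\tau))\le f(s_0)=0$, so $f(p)\le0$. Letting $p\to0$ gives $f(0)\le0$. □

## 4. Examples and optimality

Each example is first constructed on a small convex set $W$, where few segments of length 1 are available. It is then extended by the following lemma.

**Lemma 4.1.** *Let $W\subset D\subset B_2$ be convex. Let $F:D\to[0,\infty)$ and $g:W\to[0,G]$ be symmetrically 1-convex, with $F\ge1$ on $D\setminus W$. Suppose that, for some $L\ge0$,*
$$g(x)-g(x')\le L\|x-x'\|$$
*whenever $x,x'\in W$ and $x$ is at distance 1 from some point of $D\setminus W$. Put $N=4G+L$ and*
$$f=\max\{g,NF\}\ \text{ on }W,\qquad f=NF\ \text{ on }D\setminus W.$$
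*Then $f$ is symmetrically 1-convex.*

*Proof.* Let $x,z,x',h$ be as in (2.2), so that $1+h\le4$. We must show that $f(x')+hf(z)\ge(1+h)f(x)$. If $f(x)=NF(x)$, this follows from $f\ge NF$. Otherwise $x\in W$ and $f(x)=g(x)$, and there are three cases.

If $x'\notin W$, then $f(x')\ge N\ge(1+h)g(x)$ and $f(z)\ge0$. If $x'\in W$ and $z\notin W$, then
$$f(x')+hf(z)\ge g(x)-Lh+Nh\ge(1+h)g(x).$$
If $x',z\in W$, use $f\ge g$ and (2.2) for $g$. □

The constant β determines how far we can extend across the unit sphere.

**Proposition 4.1.** *Let $T\subset B_1$ be compact and convex with $T\cap S\ne\emptyset$. Let $\delta>0$ and*
$$W=\{x\in B_1:\ \operatorname{dist}(x,T)\le\delta\}.$$
*Suppose that $R=1$, or that $1<R<\beta(y)$ for all $y\in T\cap S$. If $g:W\to[0,\infty)$ is Lipschitzian and symmetrically 1-convex, then there is a bounded symmetrically 1-convex function $f$ on $B_R$ which is Lipschitzian on $W$ and equals $g$ on $T$.*

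*Proof.* By Lemma 4.1, it suffices to find a bounded symmetrically 1-convex $F\ge0$ on $B_R$ which is Lipschitzian on $B_1$, vanishes on $T$, and is at least 1 outside $W$. If $R=1$, take $F=\operatorname{dist}(\cdot,T)/\delta$.

Let $R>1$. By Lemma 2.3 and compactness, there are an open set $V\supset T\cap S$ and a number $c>0$ such that
$$\|x-hs\|\ge\|x\|+ch\quad\text{if }x\in V,\ s\in S,\ x+s\in B_R,\ h\ge0.\tag{4.1}$$
Since $T$ is compact, we can choose $0<\eta<\min\{\delta,c/2\}$ so that $V$ contains every $x$ with $\|x\|>1$ and $\operatorname{dist}(x,T)\le\eta$. On $B_R$ define
$$d(x)=\frac{1+2/c}{\eta}\operatorname{dist}(x,T),\qquad
\varphi(x)=\begin{cases}0,&\|x\|\le1,\\ 1+\frac2c(\|x\|-1),&\|x\|>1,\end{cases}$$
and put $F=\max\{d,\varphi\}$. Only (2.2) needs to be checked.

If $F(x)=d(x)$, then (2.2) follows from $F\ge d$ and the convexity of $d$. Otherwise $\|x\|>1$ and $d(x)<\varphi(x)\le1+2/c$, so $\operatorname{dist}(x,T)<\eta$. Hence $x\in V$ and $\|x\|-1<c/2$, which gives $\varphi(x)<2$. By (4.1) with $s=z-x$,
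$$F(x')\ge\varphi(x')\ge\varphi(x)+2h\ge(1+h)F(x).$$
As $F(z)\ge0$, this proves (2.2). □

The first example shows that Proposition 3.1 is sharp in every space.

**Proposition 4.2.** *Let $X$ be any normed space, and let $R=1$ or $1<R<b(X)$. There is a bounded symmetrically γ-convex function $f$ on $B_{R\gamma}$, Lipschitzian near $0$, such that $\partial f(0)\not\subset\partial_\gamma f(0)$.*

*Proof.* Choose $y\in S$, with $\beta(y)>R$ if $R>1$. In Proposition 4.1 take $T=[0,y]$, $\delta=1/4$ and
$$g(x)=\Big(1-\sup_{z\in W}\|z-x\|\Big)_+,$$
where $a_+=\max\{a,0\}$. This function is nonnegative and 1-Lipschitzian. It vanishes at each $x$ that is at distance 1 from a point of $W$. So it satisfies (2.2) on $W$, and $g(0)=g(y)=0$.

For $z\in W$ we have $\|z-y/2\|\le3/4$. Hence, for $0\le t\le1/2$,
$$\|z-ty\|\le(1-2t)\|z\|+2t\|z-y/2\|\le1-t/2.$$
Thus $g(ty)\ge t/2$. The function $f$ given by Proposition 4.1 satisfies
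$$f^\circ(0;y)\ge\tfrac12>0=f(y)-f(0).$$
So some $\xi\in\partial f(0)$ violates (2.1). □

Propositions 3.1 and 4.2 together give the best form of [5, Corollary 3.4].

**Corollary 4.1.** *Let $X$ be a normed space and $r>0$. The following are equivalent.*

(i) *$r\ge b(X)$.*

(ii) *Every symmetrically γ-convex function $f:D\to\mathbb R$ that is bounded above on a ball $\mathcal U_{R\gamma}(x_0)\subset D$ with $R>r$ is Lipschitzian near $x_0$ and satisfies $\partial f(x_0)\subset\partial_\gamma f(x_0)$.*

We come to the main example, in which the γ-subdifferential is empty. It is built on a thin tetrahedron with two opposite edges in opposite flat pieces of the sphere.

**Proposition 4.3.** *Let $\dim X\ge3$, let $y\in S$ be flat with norming functional ν, and let $R=1$ or $1<R<\beta(y)$. There is a bounded symmetrically γ-convex function $f$ on $B_{R\gamma}$, Lipschitzian near $0$, such that $\partial_\gamma f(x)=\emptyset$ for all $x$ in a neighborhood of $0$ in the hyperplane $\ker\nu$.*

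*Proof.* Choose $0<\varepsilon<1/8$ such that $\|y+w\|=1$ for all $w\in\ker\nu$ with $\|w\|\le8\varepsilon$. If $R>1$, we also require that $\beta>R$ at all points of $S$ within distance ε of $\pm y$. This is possible because β is even and lower semicontinuous.

Put $Px=x-\nu(x)y$, so that $\|P\|\le2$. We claim that
$$s\in S,\ \|Ps\|\le4\varepsilon\quad\Longrightarrow\quad|\nu(s)|=1.\tag{4.2}$$
Indeed, $|\nu(s)|\ge1-4\varepsilon>1/2$. So $s=\nu(s)\big(y+Ps/\nu(s)\big)$, where the vector in parentheses has norm 1.

Take linearly independent $w_1,w_2\in\ker\nu$ of norm ε, and put
$$v_1=y+w_1,\quad v_2=y-w_1,\quad v_3=-y+w_2,\quad v_4=-y-w_2.$$
These are affinely independent unit vectors with sum zero. Let $T$ be their convex hull. We have $\|Px\|\le\varepsilon$ on $T$. By (4.2), every point of $T\cap S$ is within distance ε of $y$ or $-y$, so Proposition 4.1 applies to $T$.

By the Hahn–Banach theorem, the barycentric coordinates of $T$ extend to continuous affine functions $\alpha_1,\dots,\alpha_4$ on $X$. Choose $0<\delta\le\varepsilon/2$ so small that all $\alpha_i\ge-1/24$ on the corresponding set $W$. Then $\|Px\|\le2\varepsilon$ on $W$. Define on $W$
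$$\mu(x)=\max_i\alpha_i(x)+\frac1{24},\qquad g(x)=\big(e^{|\nu(x)|}-3\mu(x)\big)_+.$$
The function $g$ is Lipschitzian.

To verify (2.2), let $x$, $z$ and $x'=x+h(x-z)$ lie in $W$, with $\|x-z\|=1$ and $h>0$. By (4.2), $\nu(x)-\nu(z)=\pm1$. Since $|\nu(z)|\le1$, the sign $+$ forces $\nu(x)\ge0$ and the sign $-$ forces $\nu(x)\le0$. In both cases
$$|\nu(x')|=|\nu(x)|+h.$$
On the other hand,
$$\alpha_i(x')+\tfrac1{24}=(1+h)\big(\alpha_i(x)+\tfrac1{24}\big)-h\big(\alpha_i(z)+\tfrac1{24}\big)\le(1+h)\mu(x),$$
so $\mu(x')\le(1+h)\mu(x)$. Since $e^h\ge1+h$, we get $g(x')\ge(1+h)g(x)$. As $g(z)\ge0$, the function $g$ is symmetrically 1-convex.

Let $f$ be given by Proposition 4.1. Since $\alpha_i(0)=1/4$ and $e<3$,
$$f(0)=1-3\cdot\tfrac7{24}=\tfrac18,\qquad f(v_i)=0\quad(1\le i\le4).$$
For $x\in\ker\nu$ close to $0$, the points $x+v_i$ have norm 1 and belong to $W$. As $f$ is continuous on $W$, we have $f(x+v_i)<f(x)$ for all $i$ when $x$ is close enough. By (2.1), any $\xi\in\partial_1f(x)$ would be negative at all four vectors $v_i$. This is impossible, because their sum is zero. □

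It remains to show that Proposition 3.3 cannot be improved.

**Proposition 4.4.** *Let $X$ be the plane $\{x\in\mathbb R^3:x_1+x_2+x_3=0\}$ with the maximum norm, whose unit ball is a regular hexagon. For each $r\in(0,1)$ there are a convex set $D\supset B_{r\gamma}$ and a bounded symmetrically γ-convex $f:D\to\mathbb R$ with $\partial_\gamma f(0)=\emptyset$.*

*Proof.* Let $T=\{x\in X:\min_ix_i\ge-1/2\}$. The vertices $v_1,v_2,v_3$ of this triangle are the permutations of $(1,-\frac12,-\frac12)$. Put
$$D=\operatorname{conv}(T\cup B_r),\quad W=\{x\in D:\min_ix_i\ge-0.52\},\quad F(x)=50\big(-\tfrac12-\min_ix_i\big)_+.$$
The function $F$ is convex, vanishes on $T$, and is at least 1 on $D\setminus W$. Let $m(x)$ be the median of the three coordinates of $x$. On $W$ define
$$A(x)=\frac{m(x)}{\|x\|}+\frac{\|x\|}2\quad(x\ne0),\qquad A(0)=\frac12,$$
$$g(x)=e^{\|x\|}\big(\min\{A(x),0.48\}-0.4\big)_+.$$

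We have $D\cap S=\{v_1,v_2,v_3\}$, and these points are not in the closure of $D\setminus W$. So $D\setminus W\subset B_{r'}$ for some $r'<1$, and points at distance 1 from a point of $D\setminus W$ have norm at least $1-r'$. The function $g$ is bounded, and it is Lipschitzian outside each neighborhood of $0$. Hence it satisfies the Lipschitz condition of Lemma 4.1.

We check (2.2) for $g$ at points $x,z,x'\in W$. We may assume that $g(x)>0$. Put $t=\|x\|$ and $a=\min\{A(x),0.48\}>0.4$. We claim that, after permuting the coordinates,
$$x_1=-t,\qquad z_1=1-t,\qquad x_j\ge at-t^2/2\quad(j=2,3).\tag{4.3}$$
If $x=0$, this holds because some coordinate of $z$ equals 1.

Let $x\ne0$, and suppose that $m(x)\le0$. Then $t=-m(x)-\min_ix_i\le0.52-m(x)$. We would have $A(x)\le t/2\le0.4$ for $t\le0.8$, and $A(x)\le0.52/t-1/2<0.4$ for $t>0.8$. So $m(x)>0$, and we may assume that $x_1=-t\ge-0.52$ and $x_2,x_3>0$. The inequalities in (4.3) follow from $A(x)\ge a$. Since $x_2+x_3=t$, they also give
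$$0<x_j\le0.6\,t+t^2/2<0.48\quad(j=2,3).$$
All coordinates of $z$ lie in $[-0.52,1]$. Hence $|z_j-x_j|<1$ for $j=2,3$, and $z_1-x_1>-1$. Now $\|z-x\|=1$ forces $z_1-x_1=1$, which proves (4.3).

From (4.3) we get $x_1'=-(t+h)$, so $t+h\le0.52$. For $j=2,3$ we have $z_j\le0.52-z_1=t-0.48$ and $x_j\ge0$. Therefore
$$x_j'=x_j+h(x_j-z_j)\ge at-\frac{t^2}2+h(a-t)\ge a(t+h)-\frac{(t+h)^2}2>0.$$
Thus $\|x'\|=t+h$ and $A(x')\ge a$. Consequently $g(x')\ge e^hg(x)\ge(1+h)g(x)$, and (2.2) holds.

Lemma 4.1 now gives a bounded symmetrically 1-convex $f$ on $D$ which equals $g$ on $T$. We have $f(0)=0.08$, $f(v_i)=0$ and $v_1+v_2+v_3=0$. By (2.1), $\partial_1f(0)=\emptyset$. □

Say that $r>0$ is *sufficient* for a finite dimensional space $X$ if $\partial_\gamma f(x)\ne\emptyset$ for every convex $D\subset X$, every symmetrically γ-convex $f:D\to\mathbb R$ and every $x\in\operatorname{int}_{r\gamma}D$. On the line every $r$ is sufficient, by [5, Corollary 2.3].

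**Corollary 4.2.** *Let $r>0$ and $3\le n<\infty$.*

(a) *$r$ is sufficient for all normed planes if and only if $r\ge1$.*

(b) *$r$ is sufficient for all $n$-dimensional normed spaces if and only if $r\ge2$.*

(c) *If the unit ball of $X$ is an $n$-dimensional polytope, then $r$ is sufficient for $X$ if and only if $r\ge b(X)$.*

(d) *Over all $n$-dimensional normed spaces and all symmetrically γ-convex $f:D\to\mathbb R$, the largest Hausdorff dimension of $\{x\in\operatorname{int}_\gamma D:\partial_\gamma f(x)=\emptyset\}$ is $n-1$.*

*Proof.* Part (a) follows from Propositions 3.3 and 4.4. Sufficiency in (b) and (c) follows from Proposition 3.1, and in (b) it is Hai's result [5, Corollary 3.5].

If $r<2$, choose $R$ and ε with $\max\{r,1\}<R<2-\varepsilon<2$. Apply Proposition 4.3 to the space of Proposition 2.1(c), with $\dim Z=n-1$. This proves necessity in (b). Together with Proposition 3.2 it also proves (d).

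In (c), the flat points are dense in $S$. As β is lower semicontinuous, $b(X)$ is the supremum of β over the flat points. If $r<b(X)$, apply Proposition 4.3 at a suitable flat point $y$, with $R=1$ when $r<1$ and with $r<R<\beta(y)$ otherwise. □

**Remark.** Every normed space of dimension at least three, finite or infinite, has an equivalent norm of the form in Proposition 2.1(c). The function in Proposition 4.3 is bounded, and Lipschitzian near $0$. So in [5, Corollaries 3.3 and 3.4], too, the number $2\gamma$ cannot be replaced by a smaller one independent of the norm, even if only nonemptiness is required.

## 5. Concluding remarks

In finite dimension at least three, Hai's margin $2\gamma$ is the best one that works for all norms. By Propositions 2.1(b) and 3.1, it can nevertheless be lowered for each single norm. The exact margin for the inclusion $\partial f\subset\partial_\gamma f$ does not depend continuously on the norm: in $\ell_p^n$, $n\ge2$, it tends to $2\gamma$ as $p\downarrow1$, but it equals γ at $p=1$. Propositions 3.3 and 4.2 also show that nonemptiness can hold with a strictly smaller margin than this inclusion.

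We have not determined the least sufficient margin for each individual plane, nor for each non-polyhedral space of higher dimension. The example of Proposition 4.3 uses a flat piece of the sphere, which suggests a question. Is there a finite dimensional strictly convex space for which $r=1$ is not sufficient?
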